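# Ex ante uncertainty can make a task robustly simpler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bronnikov and Tsakas (2025) call one binary guessing task more complex than another if it is solved less accurately at every reward. With uniformly posterior separable costs, they find that complexity increases with both difficulty and ex ante uncertainty. We ask how far this extends to symmetric costs that do not depend on the prior. We prove a lower bound: more uncertainty alone can make a task strictly more complex only if reaching error probability $\delta$ costs at least of order $\log(1/\delta)$. This rate is attained. Below it, a task can be strictly more complex although it is both less uncertain and less difficult, and we find the exact limit on the gap in difficulty. We then characterize the smooth divergence costs under which an agent who acquires information always errs more when her prior is more informative. They include fixed-prior mutual information and the log-likelihood ratio cost, and normal sampling has the same property. Under these three costs, whenever two distinct and equally difficult tasks are comparable, the more uncertain one is strictly simpler.

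## 1. Introduction

Economists often judge how complex a task is by asking people how likely they are to get it right (Enke and Graeber, 2023). The answer depends on how hard they try, and therefore on what is at stake. Bronnikov and Tsakas (2025), henceforth BT, deal with this by ranking two tasks only when the comparison of accuracies is the same at every reward. They characterize the resulting order and draw two conclusions. A more complex task must be at least as difficult, in the sense that information about it is at least as expensive. And ex ante uncertainty is a source of complexity in its own right: of two equally difficult tasks, the one about which the agent initially knows less is weakly more complex.

The criterion makes sense for any cost of information, but the characterization is obtained for uniformly posterior separable costs. With such costs, the price of a given experiment depends on the prior. Changing ex ante uncertainty therefore changes both what the agent knows and what she pays for evidence. Which of the two is responsible for the effect on complexity?

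In this paper we hold the price of evidence fixed. We keep BT's tasks, their criterion and their symmetry between two states, and we let the cost be an arbitrary function of the experiment.

Our first main result is a lower bound (Theorem 1). Unless the cost of reaching error probability $\delta$ grows at least like $\log(1/\delta)$, more uncertainty alone never makes a task strictly more complex. This covers every cost under which the state can be learned at a finite price, as it can in BT. The theorem also identifies exactly which strict rankings can arise below this growth rate: the more complex task must have either higher difficulty or higher difficulty per unit of uncertainty. Thus neither of BT's conclusions carries over. The logarithmic rate cannot be improved. We show this by characterizing the smooth posterior separable costs whose accuracy can be reproduced by a prior-independent cost (Theorem 2).

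Our second main result shows that for standard costs the effect of uncertainty changes sign. Within the class of smooth divergence costs, we give a necessary and sufficient condition for an agent who acquires information to be always less accurate when her prior is more informative (Theorem 3). The condition holds for fixed-prior mutual information, for the squared Hellinger distance, and for the log-likelihood ratio cost, which is too steep for Theorem 1. The same reversal holds for normal sampling (Proposition 1). For these costs we obtain the whole order among equally difficult tasks (Proposition 2). A well-prepared student may check her work so much less that she does worse than an unprepared one, and no bonus restores her advantage.

Finally, we turn to effort. As long as errors vanish at high rewards, a more complex task induces less effort at every reward exactly when the agent prefers it at every reward (Proposition 3). This holds for both kinds of cost, and it gives the exact extent of the effort reversal that BT found.

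The distinction between costs of experiments and costs of posteriors is not new. The closest work is Denti et al. (2022), who show that leading posterior-based costs are inconsistent with costly experimentation. Their comparison concerns the cost functions. Ours concerns only accuracy in guessing tasks, and Theorem 1 rules out even a single strict comparison in BT's direction. Evaluating a posterior-based cost at a fixed reference prior goes back to Gentzkow and Kamenica (2014), and the log-likelihood ratio cost is due to Pomatto et al. (2023). Prior dependence arises naturally when the agent samples sequentially (Morris and Strack, 2019; Bloedel and Zhong, 2021), so our model is best read as one in which the experiment is chosen in advance.

It is well understood that a more confident agent may buy less information. Keppo et al. (2008) study this demand for normal signals. With uniformly posterior separable costs, optimal posteriors are locally independent of the prior (Caplin et al., 2022), so in BT a better prior crowds out new information exactly one for one. Theorem 3 and Proposition 1 establish crowding out of more than one for one, at all rewards and at all priors where information is acquired.

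The link between costs and the area under an incentive–performance curve, on which Theorem 1 rests, appears in Caplin et al. (2020); see also Dewan and Neligh (2020). Bloedel et al. (2025) and Ui (2026) study such curves for divergence-based costs. Chambers et al. (2026) compare measures of choice difficulty when the prior is fixed and the experiment is exogenous.

Section 2 presents the model and the lower bound. Section 3 studies the reversal, and Section 4 studies effort. The proofs are in the Appendix.

## 2. Complexity under experimental costs

An agent guesses a state in $\{\theta_0,\theta_1\}$. A task is a pair $\tau=(\phi,\kappa)\in(0,1]\times(0,\infty)$, where $\phi$ is the ex ante uncertainty and $\kappa$ is the difficulty. The less likely state, labelled $\theta_1$, has prior probability $p=\phi/2$. A wrong guess yields utility $0$. A correct guess yields utility $v$, which we call the stake. As the extrinsic reward varies, $v$ ranges over $[w,\infty)$, where $w\ge0$ measures intrinsic incentives.

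An experiment is a pair $P=(P_0,P_1)$ of distributions of a real-valued signal, one for each state. With prior $p$, the best guess after observing $P$ is wrong with probability
$$r_p(P):=\int\min\{(1-p)\,dP_0,\;p\,dP_1\}.$$

**Definition 1.** An ***experimental cost*** is a function $C$ from experiments to $[0,\infty]$ such that $C(P_0,P_0)=0$ and $C(P_0,P_1)=C(P_1,P_0)$. ◁

Thus symmetry is maintained throughout. We do not require convexity, continuity or Blackwell monotonicity. The agent's payoff is $v-L(v,\tau)$, where
$$L(v,\tau):=\inf_P\big\{v\,r_{\phi/2}(P)+\kappa\,C(P)\big\}\tag{1}$$
is her loss. The loss is concave and nondecreasing in $v$, and it lies between $0$ and $v\phi/2$.

We define the agent's error $e(v,\tau)$ as the right derivative of $L$ in $v$. By the envelope theorem, this is the error probability of any optimal experiment wherever $L$ is differentiable. At a kink, the convention breaks ties in favor of accuracy. The error lies in $[0,\phi/2]$, is nonincreasing and right-continuous in $v$, and satisfies
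$$L(v,\tau)=\int_0^v e(s,\tau)\,ds,\qquad e(v,\phi,\kappa)=e(v/\kappa,\phi,1).\tag{2}$$
In particular, it is nondecreasing in $\kappa$. We call the agent *attentive* at $(v,\tau)$ if $e(v,\tau)<\phi/2$.

Following BT, task $\tau'$ is *more complex* than $\tau$, written $\tau'\succeq_w\tau$, if
$$e(v,\tau')\ge e(v,\tau)\quad\text{for all }v\ge w.$$
The asymmetric part of this relation is $\succ_w$.

BT's model replaces $C(P)$ in (1) by $\mathbb E\,c(q)-c(p)$, where $q$ is the agent's posterior. We call this a *posterior-based cost*. We take $c:[0,1]\to(-\infty,\infty]$ to be continuous, symmetric about $1/2$, and finite and strictly convex on $(0,1)$. BT also assume that $c(0)$ is finite. By Jensen's inequality, the cheapest way to reach error $\delta\le p$ uses the posteriors $\delta$ and $1-\delta$, and costs $c(\delta)-c(p)$. Hence
$$e(v,\tau)=\min\{\phi/2,\;\delta(v/\kappa)\},\qquad \delta(s):=\operatorname*{arg\,min}_{0\le\delta\le1/2}\{s\delta+c(\delta)\}.\tag{3}$$
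In our notation, BT's Theorem 1 says that, for tasks with positive error at stake $w$,
$$(\phi',\kappa')\succeq_w(\phi,\kappa)\iff\kappa'\ge\kappa\ \text{ and }\ \phi'\ge2e(w,\phi,\kappa).\tag{4}$$

To see what remains of (4) under an experimental cost, let
$$K(\delta):=\inf\{C(P):r_{1/2}(P)\le\delta\}$$
be the cost of reaching error $\delta$ from the uniform prior.

**Definition 2.** An experimental cost is ***sublogarithmic*** if $\liminf_{\delta\downarrow0}K(\delta)/\log(1/\delta)=0$. ◁

A cost is sublogarithmic whenever it is finite on some fully revealing experiment.

**Theorem 1.** *For any two tasks $(\phi,\kappa)$ and $(\phi',\kappa')$, the following are equivalent:*

*(i) $(\phi',\kappa')\succ_w(\phi,\kappa)$ for some $w\ge0$ and some sublogarithmic experimental cost.*

*(ii) $\kappa'>\kappa$ or $\kappa'/\phi'>\kappa/\phi$.*

*Moreover, the cost in (i) can be chosen bounded and Blackwell monotone.*

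When $\kappa'=\kappa$, condition (ii) reads $\phi'<\phi$. So under a sublogarithmic cost, if two equally difficult tasks are strictly ranked, the more complex one is the *less* uncertain one. Equivalently, a single strict comparison in BT's direction, at any level of intrinsic incentives, forces
$$K(\delta)\ge\varepsilon\log(1/\delta)\quad\text{for some }\varepsilon>0\text{ and all small }\delta.\tag{5}$$
The theorem also replaces the necessary condition $\kappa'\ge\kappa$ in (4). A less uncertain task can be strictly more complex with any ratio $\kappa'/\kappa$ above $\phi'/\phi$, and with no other ratio.

The idea is easiest to see for bounded costs. By (2), the area under the error curve is the cost of eliminating all error, and this cost does not depend on the prior. A better prior lowers the loss at stake $w$, which is the area to the left of $w$. It must therefore raise the area to the right of $w$. In BT the total area is $\kappa(c(0)-c(p))$, so a better prior also makes certainty cheaper.

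The next result shows which of BT's models can be recovered once we allow costs that satisfy (5).

**Theorem 2.** *Take a posterior-based cost such that $c$ is twice continuously differentiable on $(0,1)$ with $c''>0$. The following are equivalent:*

*(i) Some experimental cost yields the error (3) for every task and every stake.*

*(ii) The function $-1/c'$ is convex on $(0,1/2)$ and tends to $0$ at $0$.*

**Remark 1.** Condition (ii) holds for $c(q)=-\log q-\log(1-q)$, because $-4/c'(q)=(1-2q)^{-1}-(1-2q)$. In this case one can take the Bhattacharyya cost
$$C(P)=-2\log\int\sqrt{dP_0\,dP_1}.$$
Indeed, $\mathbb E\sqrt{q(1-q)}=\sqrt{p(1-p)}\int\sqrt{dP_0\,dP_1}$. Jensen's inequality then gives $C(P)\ge c(r_p(P))-c(p)$, with equality when the posteriors are $\delta$ and $1-\delta$. Hence (3) holds, and $(\phi',\kappa)\succ_0(\phi,\kappa)$ whenever $\phi'>\phi$. Since $K(\delta)=-\log(4\delta(1-\delta))$, the rate in (5) is the best possible. ◁

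## 3. Reversal of the complexity order

Theorem 1 says that reversed comparisons can occur. We now ask when they occur systematically.

**Definition 3.** An experimental cost is ***reversing*** if $e(v,\phi',\kappa)\ge e(v,\phi,\kappa)$ whenever $v>0$, $\phi'<\phi$, and the agent is attentive at $(v,\phi',\kappa)$. It is ***strictly reversing*** if this inequality is always strict. ◁

An attentive agent remains attentive when the stake rises. So under a reversing cost, a task on which the agent is attentive at stake $w>0$ is more complex than every equally difficult task with more uncertainty.

Given an experiment, let $z\in[-1,1]$ be the density of $(P_1-P_0)/2$ with respect to $(P_0+P_1)/2$. Then $(1+z)/2$ is the posterior of an observer who starts from the uniform prior. Expectations involving $z$ are always taken under $(P_0+P_1)/2$. A *smooth divergence cost* is an experimental cost of the form
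$$C(P)=\mathbb E\,f(z),$$
where $f$ is even and three times continuously differentiable on $(-1,1)$, with $f(0)=0$, $f''>0$, and $f'(z)\to\infty$ as $z\to1$. At $\pm1$, we define $f$ by its limit, which may be infinite.

**Theorem 3.** *For a smooth divergence cost, the following are equivalent:*

*(i) The cost is reversing.*

*(ii) The function $R(z):=z^2f''(z)/f'(z)^2$ is nondecreasing on $(0,1)$.*

*Moreover, if $R$ is strictly increasing, the cost is strictly reversing.*

The table gives three examples, with $z=\tanh y$. In each of them, $R$ is strictly increasing.

| Cost | $f(z)$ | $R$ |
|---|---|---|
| Mutual information at the uniform prior | $\frac{1+z}{2}\log(1+z)+\frac{1-z}{2}\log(1-z)$ | $(\sinh y/y)^2$ |
| Squared Hellinger distance | $1-\sqrt{1-z^2}$ | $\cosh y$ |
| Log-likelihood ratio cost, $\mathrm{KL}(P_0,P_1)+\mathrm{KL}(P_1,P_0)$ | $4z\operatorname{artanh}z$ | $\frac12(1+2y/\sinh2y)^{-2}$ |

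The reversal does not require that the agent can design her signal freely. Under *normal sampling*, she observes a normal signal with variance $1$, whose mean is $-\sqrt n$ in one state and $\sqrt n$ in the other. She chooses the precision $n\ge0$ at cost $n$. All other informative experiments have infinite cost.

**Proposition 1.** *Normal sampling is strictly reversing.*

For all these costs, we can describe the order among equally difficult tasks completely.

**Proposition 2.** *Take normal sampling, or a smooth divergence cost with $R$ strictly increasing. For every $w\ge0$, the following are equivalent:*

*(i) $(\phi',\kappa)\succeq_w(\phi,\kappa)$.*

*(ii) $2e(w,\phi,\kappa)\le\phi'\le\phi$.*

*Moreover, the comparison in (i) is strict unless $\phi'=\phi$.*

The lower bound on $\phi'$ has the same form as in (4), but the rest of the picture changes. The tasks with $\phi'>\phi$ are all weakly more complex in BT, and here none of them is. The tasks with $2e(w,\phi,\kappa)\le\phi'<\phi$ are as complex as $(\phi,\kappa)$ in BT, and here they are strictly more complex.

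The effect can be large. Take mutual information at the uniform prior, and let $w=6\kappa$. By Lemma A2 in the Appendix, an agent with a uniform prior errs at stake $w$ with probability $1/(1+\exp 6)\approx0.25\%$. An agent who starts out $95\%$ sure acquires no information and errs with probability $5\%$. She remains strictly less accurate at every higher stake. With BT's entropic cost, the two errors coincide at all these stakes.

**Remark 2.** These strict comparisons need $w>0$. If one held at $w=0$, then (2) would give the less uncertain task a strictly larger loss at high stakes, contrary to Lemma A1(a). So for an agent without intrinsic incentives, under the costs in Proposition 2, no two distinct and equally difficult tasks are comparable. ◁

## 4. Complexity and effort

As in BT, effort is the cost that the agent optimally incurs,
$$E(v,\tau):=L(v,\tau)-v\,e(v,\tau).$$
BT's Theorem 2 starts from a task with positive error on which the agent is attentive at stake $w$. It shows that some strictly more complex task induces less effort at every stake. The next result identifies all the more complex tasks that induce weakly less effort.

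**Proposition 3.** *Take an experimental or a posterior-based cost. Let $\tau'\succeq_w\tau$, and suppose that both errors tend to $0$ as $v\to\infty$. The following are equivalent:*

*(i) $E(v,\tau')\le E(v,\tau)$ for all $v\ge w$.*

*(ii) $L(v,\tau')\le L(v,\tau)$ for all $v\ge w$.*

*For a posterior-based cost with $c(0)<\infty$, both are equivalent to*
$$\kappa'\big(c(0)-c(\phi'/2)\big)\le\kappa\big(c(0)-c(\phi/2)\big).\tag{6}$$
*For a posterior-based cost with $c(0)=\infty$, both fail whenever $\kappa'>\kappa$.*

Condition (ii) says that the agent weakly prefers the more complex task at every reward. So in these cases, a measure based on willingness to pay to avoid a task (Oprea, 2020) weakly ranks the tasks in the opposite way. By Lemma A1(a), this applies to every comparison in Proposition 2.

**Remark 3.** Inequality (6) is the exact limit on the extra difficulty in BT's Theorem 2. Their theorem also cannot be extended to any $c$ with $c(0)=\infty$. Indeed, if the agent is attentive at $(w,\tau)$, then by (3) every strictly more complex task has $\kappa'>\kappa$, and so it induces strictly more effort at some stake. ◁

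## A. Proofs

**Lemma A1.** *Take an experimental cost. Let $\phi_1\le\phi_2$ and $\rho:=\phi_1/\phi_2$.*

*(a) $L(\rho v,\phi_2,\kappa)\le L(v,\phi_1,\kappa)\le L(v,\phi_2,\kappa)$.*

*(b) If the cost is sublogarithmic, then $\liminf_{v\to\infty}v\,e(v,\tau)=0$ for every task $\tau$.*

*(c) If $v>0$ and the agent is attentive at $(v,\phi_1,\kappa)$, then she is attentive at $(v,\phi_2,\kappa)$.*

**Proof.** (a) The function $p\mapsto r_p(P)$ is concave and vanishes at $0$. Hence $r_{\rho p}(P)\ge\rho\,r_p(P)$, which gives the first inequality. The function $p\mapsto\inf_P\{vr_p(P)+\kappa C(P)\}$ is concave on $[0,1]$ and symmetric about $1/2$. It is therefore nondecreasing on $[0,1/2]$, which gives the second.

(b) By (a), $L(v,\tau)\le L(v,1,\kappa)\le1+\kappa K(1/v)$. Thus $\liminf_{v\to\infty}L(v,\tau)/\log v=0$. If $v\,e(v,\tau)\ge\varepsilon>0$ for all large $v$, then (2) would make this lower limit at least $\varepsilon$.

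(c) We may assume $\rho<1$. If $e(v,\phi_2,\kappa)=\phi_2/2$, then $L(s,\phi_2,\kappa)=s\phi_2/2$ for all $s\le v$. By (a), $L(s,\phi_1,\kappa)=s\phi_1/2$ for all $s\le v/\rho$. Since $v/\rho>v$, we get $e(v,\phi_1,\kappa)=\phi_1/2$. ∎

In what follows, write $u:=1-\phi$ and $t:=v/(2\kappa)$. The densities of $P_0$ and $P_1$ with respect to their average are $1-z$ and $1+z$. Hence the feasible distributions of $z$ are exactly the distributions on $[-1,1]$ with mean zero, and
$$r_{\phi/2}(P)=\tfrac12\,\mathbb E\min\{(1+u)(1-z),\,(1-u)(1+z)\}=\tfrac12\big(1-\mathbb E|z-u|\big).\tag{A.1}$$

**Lemma A2.** *Take a smooth divergence cost and $v>0$. There is a unique $\mu\ge0$ such that*
$$u=U(\mu):=\frac1{2t}\int_{\mu-t}^{\mu+t}(f')^{-1}(s)\,ds,\tag{A.2}$$
*and it is strictly increasing in $u$. The agent is attentive if and only if $\mu<t$, which holds for all large $v$. In that case, define $0<a\le b<1$ by $f'(a)=t-\mu$ and $f'(b)=t+\mu$. Then*
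$$1-2e(v,\tau)=\eta:=\frac{2ab+u(b-a)}{a+b}.\tag{A.3}$$

**Proof.** The function $(f')^{-1}:\mathbb R\to(-1,1)$ is an odd increasing bijection. So $U$ increases strictly from $U(0)=0$ towards $1$, which gives the first claim.

By (A.1), the agent maximizes $\mathbb E H(z)$ subject to $\mathbb Ez=0$, where
$$H=\max\{H_-,H_+\},\qquad H_\pm(z):=\pm t(z-u)-f(z).$$
We solve this by concavification (Kamenica and Gentzkow, 2011). Let $z_\pm:=(f')^{-1}(\mu\pm t)$, so that $z_-<u<z_+$. The functions $H_\pm$ are strictly concave. Their tangents at $z_\pm$ both have slope $-\mu$, and have intercepts $z_\pm f'(z_\pm)-f(z_\pm)\mp tu$. The intercepts coincide, because (A.2) says that
$$\int_{z_-}^{z_+}zf''(z)\,dz=2tu.$$
Hence the concave closure of $H$ is this common tangent on $[z_-,z_+]$, and it equals $H$ elsewhere.

If $\mu\ge t$, then $z_-\ge0$ and it is optimal to acquire no information. If $\mu<t$, the optimum puts probability $b/(a+b)$ on $z_-=-a$ and probability $a/(a+b)$ on $z_+=b$. Then
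$$\mathbb E|z-u|=\eta=u+\frac{2a(b-u)}{a+b}>u.$$
The resulting error probability is continuous in $v$, so it equals $e(v,\tau)$ for every $v>0$. Finally, $\mu<t$ is equivalent to $u<\frac1{2t}\int_0^{2t}(f')^{-1}(s)\,ds$, and the right side tends to $1$ as $t\to\infty$. ∎

**Proof of Theorem 1.** Write $\tau=(\phi,\kappa)$ and $\tau'=(\phi',\kappa')$.

$(i)\Rightarrow(ii)$: Let $\lambda:=\min\{1,\phi'/\phi\}$, and suppose that (ii) fails, i.e., $\kappa'\le\lambda\kappa$. Take a sublogarithmic cost and some $w$ with $\tau'\succeq_w\tau$. We show that the two errors coincide on $[w,\infty)$.

Define $\tau'':=(\phi',\lambda\kappa)$ and $D(v):=L(v,\tau'')-\lambda L(v,\tau)$. Let $\rho:=\min\{\phi/\phi',\phi'/\phi\}$. We claim that
$$\lambda L(v,\tau)\le L(v,\tau'')\le\lambda L(v/\rho,\tau).$$
If $\phi'\ge\phi$, then $\lambda=1$ and this is Lemma A1(a). If $\phi'<\phi$, then $\lambda=\rho$, and the claim follows from Lemma A1(a) at difficulty $\rho\kappa$, together with $L(s,\phi,\rho\kappa)=\rho L(s/\rho,\tau)$. By concavity of the loss, the claim gives
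$$0\le D(v)\le\lambda(1/\rho-1)\,v\,e(v,\tau).$$
So $\liminf_{v\to\infty}D(v)=0$, by Lemma A1(b).

On the other hand, for every $v\ge w$,
$$e(v,\tau'')\ge e(v,\tau')\ge e(v,\tau)\ge\lambda\,e(v,\tau).\tag{A.4}$$
Hence $D$ is nondecreasing on $[w,\infty)$. Being nonnegative with lower limit zero, it vanishes there, and so does its right derivative. Thus all the inequalities in (A.4) are equalities, and $\tau'\not\succ_w\tau$.

$(ii)\Rightarrow(i)$: Let $f$ be the mutual information function from the table, so that $f'=\operatorname{artanh}$ and $0\le f\le\log2$. We use the two costs $\mathbb Ef(z)$ and $f(\operatorname{ess\,sup}|z|)$. Both are bounded. Both are Blackwell monotone, because garbling replaces $z$ by a conditional expectation.

First, let $\kappa'/\phi'>\kappa/\phi$, and take $C(P)=\mathbb Ef(z)$. For large $v$ we have $0\le\mu<t$, and (A.2) reads
$$2tu=\log\cosh(t+\mu)-\log\cosh(t-\mu).$$
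Thus $|2tu-2\mu|\le\log2$, and so $2(t-\mu)=v\phi/\kappa+O(1)$. By (A.3),
$$e(v,\tau)=\frac{\phi\,b(1-a)+(2-\phi)\,a(1-b)}{2(a+b)},$$
which lies between $\phi(1-a)/4$ and $1-a$. Since $a=\tanh(t-\mu)$, we obtain
$$\log e(v,\tau)=-v\phi/\kappa+O(1)\quad\text{as }v\to\infty.$$
The same formula applies to $\tau'$. Hence $\tau'\succ_w\tau$ for all large $w$.

Second, let $\kappa'>\kappa$, and take $C(P)=f(\operatorname{ess\,sup}|z|)$. If $|z|\le b$ and $\mathbb Ez=0$, convexity gives $\mathbb E|z-u|\le\max\{b,u\}$, with equality when $z=\pm b$. Therefore
$$L(v,\tau)=\min\Big\{\frac{v\phi}2,\ \min_{0\le b\le1}\Big[\frac{v(1-b)}2+\kappa f(b)\Big]\Big\}.$$
The second term is at most $\kappa\log2$, so it is the smaller one for large $v$. Then $e(v,\tau)=\frac12\big(1-\tanh\frac v{2\kappa}\big)$, which does not depend on $\phi$ and is strictly increasing in $\kappa$. Again $\tau'\succ_w\tau$ for all large $w$. ∎

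**Proof of Theorem 2.** Write $g:=-1/c'$ on $(0,1/2)$. This function is positive, with $g'=c''/(c')^2>0$.

$(i)\Rightarrow(ii)$: By (2), the two models have the same loss. Under an experimental cost,
$$\Lambda(v,s):=L(v,2s/v,1)=\inf_P\Big\{\int\min\{(v-s)\,dP_0,\;s\,dP_1\}+C(P)\Big\}$$
is jointly concave on $\{0<s<v/2\}$. Put $p=s/v$. In the posterior-based model, on the open set where $\delta(v)<p<1/2$,
$$\Lambda(v,s)=\ell(v)-c(s/v),\qquad\ell(v):=\min_\delta\{v\delta+c(\delta)\},$$
and $\ell'(v)=\delta(v)$. Wherever $\delta(\cdot)$ is continuously differentiable,
$$\Lambda_{ss}=-\frac{c''(p)}{v^2},\qquad\Lambda_{sv}=\frac{c'(p)+pc''(p)}{v^2},\qquad\Lambda_{vv}=\delta'(v)-\frac{2pc'(p)+p^2c''(p)}{v^2}.$$
Concavity requires a nonnegative Hessian determinant, that is,
$$-v^2\delta'(v)\,c''(p)\ge c'(p)^2.\tag{A.5}$$
If $c'(0+)$ were finite, then $\delta(v)=0$ for all large $v$, contradicting (A.5). So $g(0+)=0$. Every $\delta\in(0,1/2)$ equals $\delta(v)$ for $v=-c'(\delta)$, and there $\delta'(v)=-1/c''(\delta)$. Then (A.5) says that $g'(p)\ge g'(\delta)$ whenever $\delta<p<1/2$. Thus $g$ is convex.

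$(ii)\Rightarrow(i)$: By (ii), $g(q)/q$ is bounded near $0$, so $c(0)=\infty$. Define
$$C(P):=\sup_{0<p<1}\big\{c(r_p(P))-c(p)\big\}.$$
This is an experimental cost. Under it, an experiment with error $\delta$ at prior $p$ costs at least $c(\delta)-c(p)$. It suffices to show that this bound is attained whenever $0<\delta<p\le1/2$, because the two models then have the same loss.

Fix such $\delta$ and $p$, and let $k:=c(\delta)-c(p)>0$. For $x\in(0,1)$, let $y(x)\in(0,1/2)$ solve $c(y(x))=c(x)+k$. Then $y$ is continuously differentiable and symmetric about $1/2$, with $y(x)<\min\{x,1-x\}$ and $y(p)=\delta$. For $x<1/2$,
$$y'(x)=\frac{g(y(x))}{g(x)}\in(0,1),\qquad(\log y')'(x)=\frac{g'(y(x))-g'(x)}{g(x)}\le0.$$
Hence $y$ is concave on $(0,1)$.

Write the tangent to $y$ at $p$ as $x\mapsto(1-x)\alpha_0+x\alpha_1$. It lies above $y$, so $\alpha_0,\alpha_1\ge0$. Its value at $1/2$ is $\delta+(1/2-p)y'(p)<1/2$, so $\alpha_0+\alpha_1<1$. Let $P$ be the binary experiment whose signal is wrong with probability $\alpha_i$ in state $\theta_i$. Then
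$$r_x(P)=\min\{x,\;1-x,\;(1-x)\alpha_0+x\alpha_1\}\ge y(x)$$
for all $x$, with equality at $x=p$. Therefore $r_p(P)=\delta$ and $C(P)=k$. ∎

**Proof of Theorem 3.** By Lemma A2, the cost is reversing if and only if, for every $t>0$, the quantity $\eta$ is nonincreasing in $\mu\in[0,t)$, where $u=U(\mu)$. It is strictly reversing if $\eta$ is always strictly decreasing. We have
$$\frac{da}{d\mu}=-\frac1{f''(a)},\qquad\frac{db}{d\mu}=\frac1{f''(b)},\qquad\frac{du}{d\mu}=\frac{a+b}{2t}.$$
Differentiating (A.3) gives
$$\frac{d\eta}{d\mu}=\frac{b-a}{2t}-\frac{2b(b-u)}{(a+b)^2f''(a)}+\frac{2a(a+u)}{(a+b)^2f''(b)}.$$
Since $2t=\int_{-a}^bf''(z)\,dz$ and $2tu=\int_{-a}^bzf''(z)\,dz$, integration by parts yields
$$J_1:=2t(b-u)=(a+b)f'(a)+\int_a^bf'(z)\,dz,$$
$$J_0:=2t(a+u)=(a+b)f'(b)-\int_a^bf'(z)\,dz.$$
Consequently,
$$-t(a+b)^2\frac{d\eta}{d\mu}=\Delta(a,b):=\frac{bJ_1}{f''(a)}-\frac{aJ_0}{f''(b)}-\frac{(b-a)(a+b)^2}2.\tag{A.6}$$
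Every pair $0<a\le b<1$ arises from some $0\le\mu<t$. So (i) holds if and only if $\Delta\ge0$ on all such pairs.

$(i)\Rightarrow(ii)$: We have $\Delta(a,a)=0$. With all derivatives of $f$ evaluated at $a$,
$$\frac{\partial\Delta}{\partial b}(a,a)=\frac{4af'}{f''}+\frac{2a^2f'f'''}{(f'')^2}-4a^2=\frac{2a^2f'}{f''}\,(\log R)'(a).$$
By (i) this is nonnegative, so $R'(a)\ge0$.

$(ii)\Rightarrow(i)$: We compare $f'$ with functions proportional to $z/(1-Bz)$, for which $R$ is constant. Define
$$\beta(y):=\frac1y-\frac1{f'(y)R(y)},\qquad\text{so that}\qquad\frac{f'(y)}{f''(y)}=y\big(1-\beta(y)y\big).\tag{A.7}$$
Then $\beta'=R'/(f'R^2)\ge0$. Moreover,
$$\beta(y)=\frac{\int_0^ysf'''(s)\,ds}{y^2f''(y)}\to0\quad\text{as }y\downarrow0,$$
because $f'''(0)=0$. So $\beta$ is nonnegative and nondecreasing. It is positive if $R$ is strictly increasing.

Next, $(1/f')'(s)=-R(s)/s^2$. Since $R$ is nondecreasing, for all $y,z\in(0,1)$, in either order,
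$$0<\frac1{f'(z)}\le\frac1{f'(y)}-R(y)\Big(\frac1y-\frac1z\Big)=R(y)\Big(\frac1z-\beta(y)\Big).$$
In particular $\beta(y)z<1$. Using $R(y)f''(y)=(1-\beta(y)y)^{-2}$, we obtain
$$\frac{f'(z)}{f''(y)}\ge\big(1-\beta(y)y\big)^2\,\frac z{1-\beta(y)z}.\tag{A.8}$$

Fix $a<b$. Put $B:=\beta(a)$, and for $0\le x<1/b$ let $I(x):=\int_a^b\frac{z}{1-xz}\,dz$. By (A.7) and (A.8),
$$\frac{J_1}{f''(a)}\ge(a+b)\,a(1-Ba)+(1-Ba)^2I(B),\qquad\frac{J_0}{f''(b)}\le\Psi(\beta(b)),$$
where
$$\Psi(x):=(a+b)\,b(1-xb)-(1-xb)^2I(x)=2ab(1-xb)+\int_a^b(b-z)\,\frac{1-xb}{1-xz}\,dz.$$
The last expression shows that $\Psi$ is decreasing, so $\Psi(\beta(b))\le\Psi(B)$. Substituting into (A.6), with $m:=(a+b)/2$,
$$\Delta(a,b)\ge2m(b-a)(Bab-m)+I(B)\big[b(1-Ba)^2+a(1-Bb)^2\big].$$
The square bracket is positive and equals $2(m-2Bab+B^2mab)$. Since $B\ge0$, the integrand in $I(B)$ is convex, and Jensen's inequality gives $I(B)\ge(b-a)m/(1-Bm)$. Therefore
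$$\Delta(a,b)\ge2m(b-a)\Big[Bab-m+\frac{m-2Bab+B^2mab}{1-Bm}\Big]=\frac{2m(b-a)\,B\,(m^2-ab)}{1-Bm}=\frac{Bm\,(b-a)^3}{2(1-Bm)}.$$
This is nonnegative, which proves (i). It is positive when $B>0$, which proves the last claim. ∎

**Proof of Proposition 1.** Fix $v>0$ and $\kappa$. Let $\Phi$ and $\psi$ be the standard normal distribution function and density. Put
$$\lambda:=\tfrac12\log\frac{1-p}p\ge0,\qquad\sigma:=\sqrt n,\qquad\zeta:=\lambda/\sigma.$$
The best guess compares the signal with the threshold $\zeta$, so its error probability is
$$r(\lambda,n)=(1-p)\,\Phi(-\sigma-\zeta)+p\,\Phi(-\sigma+\zeta).$$
The threshold is optimal, so we may hold it fixed when differentiating. Using $p=\exp(-\lambda)/(2\cosh\lambda)$, we get
$$M:=-\frac{\partial r}{\partial n}=\frac{\psi(\sigma)\exp(-\zeta^2/2)}{2\sigma\cosh\lambda},\qquad\frac{\partial r}{\partial\lambda}=-\frac{\psi(\sigma)}{\cosh^2\lambda}\int_0^\zeta k(y)\,dy,$$
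where $k(y):=\exp(-y^2/2)\cosh(\sigma y)$. Furthermore,
$$\frac{\partial\log M}{\partial n}=-\frac Q{2n},\qquad\frac{\partial\log M}{\partial\lambda}=-\frac\zeta\sigma-\tanh\lambda,\qquad Q:=\sigma^2+1-\zeta^2.$$
Note that $Q=n+1-\lambda^2/n$ is strictly increasing in $n$.

The objective $vr+\kappa n$ is continuous on $[0,\infty)$, tends to infinity, and has derivative $\kappa-vM$. A positive minimizer therefore satisfies $M=\kappa/v$. It also satisfies $Q>0$. Otherwise $M<\kappa/v$ at all smaller precisions, and $n=0$ would be strictly better.

The conditions $M=\kappa/v$ and $Q>0$ have at most one solution $n(\lambda)$. It exists exactly when $\sup_nM>\kappa/v$. Since $M$ decreases in $\lambda$, this holds on an interval of values of $\lambda$ that starts at $0$. On that interval, the implicit function theorem gives
$$n'(\lambda)=-\frac{2\sigma(\zeta+\sigma\tanh\lambda)}Q.$$
Hence
$$\frac d{d\lambda}r(\lambda,n(\lambda))=\frac{\psi(\sigma)}{Q\cosh^2\lambda}\Big[\exp(-\zeta^2/2)\,(\zeta\cosh\lambda+\sigma\sinh\lambda)-Q\int_0^\zeta k(y)\,dy\Big].$$
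Now observe that
$$\frac d{dy}\Big[\exp(-y^2/2)\,\big(y\cosh(\sigma y)+\sigma\sinh(\sigma y)\big)\Big]=(\sigma^2+1-y^2)\,k(y).$$
Integrating this from $0$ to $\zeta$, and using $\lambda=\sigma\zeta$, we find that for $\lambda>0$,
$$\frac d{d\lambda}r(\lambda,n(\lambda))=\frac{\psi(\sigma)}{Q\cosh^2\lambda}\int_0^\zeta(\zeta^2-y^2)\,k(y)\,dy>0.\tag{A.9}$$

Finally, $e(v,\tau)$ is the error probability of some optimal precision at stake $v$. To see this, take stakes $v_j\downarrow v$ at which the loss is differentiable. The corresponding optimal precisions are bounded, and any limit point is optimal at $v$ and has error probability $e(v,\tau)$. So $e(v,\tau)=r(\lambda,n(\lambda))$ whenever the agent is attentive. Since $\lambda$ is strictly decreasing in $\phi$, the result follows from (A.9) and Lemma A1(c). ∎

**Proof of Proposition 2.** The cost is strictly reversing, by Theorem 3 or Proposition 1. On every task the agent is attentive at large stakes. For divergence costs this is in Lemma A2. For normal sampling it holds because $r\to0$ as $n\to\infty$, so that $e(v,\tau)\le L(v,\tau)/v\to0$.

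$(i)\Rightarrow(ii)$: We have $\phi'/2\ge e(w,\phi',\kappa)\ge e(w,\phi,\kappa)$. If $\phi'>\phi$, then $e(v,\phi',\kappa)<e(v,\phi,\kappa)$ for large $v$, contradicting (i).

$(ii)\Rightarrow(i)$: We may assume $\phi'<\phi$. Take $v>w$. If the agent is not attentive at $(v,\phi',\kappa)$, then
$$e(v,\phi',\kappa)=\phi'/2\ge e(w,\phi,\kappa)\ge e(v,\phi,\kappa).$$
If she is attentive, then $e(v,\phi',\kappa)>e(v,\phi,\kappa)$. The weak inequality at $v=w$ follows by right-continuity. The second case occurs for large $v$, so the comparison is strict. ∎

**Proof of Proposition 3.** Let $D(v):=L(v,\tau')-L(v,\tau)$, and let $D'$ be its right derivative. The function $D$ is Lipschitz, $D'\ge0$ on $[w,\infty)$, and
$$E(v,\tau')-E(v,\tau)=D(v)-vD'(v).$$

$(ii)\Rightarrow(i)$: For $v\ge w$, the right side is at most $D(v)\le0$.

$(i)\Rightarrow(ii)$: By (i), $D(v)/v$ is nondecreasing on $(w,\infty)$. It tends to $0$, because both errors do. Hence $D\le0$ on $(w,\infty)$, and also at $w$ by continuity.

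Since $D$ is nondecreasing on $[w,\infty)$, condition (ii) is equivalent to $\lim_{v\to\infty}D(v)\le0$. For a posterior-based cost, $\delta(s)\to0$ as $s\to\infty$. So for large $v$,
$$L(v,\tau)=\min_\delta\{v\delta+\kappa c(\delta)\}-\kappa c(\phi/2).$$
If $c(0)<\infty$, the minimum lies between $\kappa c(\delta(v/\kappa))$ and $\kappa c(0)$. Thus $L(v,\tau)\to\kappa(c(0)-c(\phi/2))$, which gives (6).

If $c(0)=\infty$ and $\kappa'>\kappa$, use the minimizer for $\tau'$ as a candidate for $\tau$. This gives
$$D(v)\ge(\kappa'-\kappa)\,c(\delta(v/\kappa'))-\kappa'c(\phi'/2)+\kappa c(\phi/2)\to\infty,$$
so (ii) fails. ∎
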